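# How many backtests can an out-of-sample period bear? Exact limits for high-dimensional portfolios with normal returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the empirical out-of-sample variance and relative loss of a portfolio can lie from their true values when the portfolio is selected after $k$ adaptive backtests. Each backtest reports one exact variance, computed from the same $m$ observations. The returns on the $p$ assets are i.i.d. normal vectors, $p/m\to\tilde c\in(0,1)$ and $k/p\to\tau\in(0,\infty)$. The attainable pairs of true and empirical loss are characterized by a Marchenko–Pastur equation with a time delay. The bounds hold for every strategy, even one that measures arbitrary linear functions of the sample covariance matrix. They are attained by explicit strategies that use the population covariance matrix. If $k/m\to\kappa\in(0,1)$, then in any dimension the ratio of empirical to true variance lies asymptotically between the two roots of $z-1-\log z=\kappa$, and this is sharp when $p\ge k$. Hence the empirical variance is ratio consistent for all backtesting strategies if and only if $\min(k,p)=o(m)$.

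## 1 Introduction

In the theory of Markowitz (1952), the risk of a portfolio is its variance. Let $\Sigma$ be the positive definite covariance matrix of $p$ asset returns. A portfolio is a vector $w$ with $\mathbf 1^\top w=1$. Its out-of-sample variance and its relative loss with respect to the global minimum variance (GMV) portfolio are

$$V_w=w^\top\Sigma w,\qquad L_w=\frac{V_w}{V_{GMV}}-1,\qquad\text{where}\quad V_{GMV}=\frac1{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.$$

Neither is observable. In practice they are evaluated with the sample covariance matrix $S$ of $m$ returns that were set aside for this purpose. If $p/m\to\tilde c<1$, the empirical versions are

$$\hat V_w=w^\top Sw,\qquad \hat L_w=(1-\tilde c)\,\mathbf 1^\top S^{-1}\mathbf 1\;w^\top Sw-1 .$$

Bodnar, Parolya and Thorsén (2021) asked whether these quantities are informative in high dimensions. They treated the sample GMV portfolio and the shrinkage portfolios of Frahm and Memmel (2010) and Bodnar, Parolya and Schmid (2018). For each of them, $\hat L_w$ has the same limit as $L_w$, so the empirical loss ranks them correctly.

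Their analysis concerns portfolios that are independent of $S$. A portfolio is, however, usually tested, modified in view of the result, and tested again on the same period. The resulting bias is known as data snooping or backtest overfitting (Lo and MacKinlay, 1990; White, 2000; Bailey et al., 2014). The standard corrections concern selection from a list fixed in advance. They do not cover an investor who builds each candidate from the earlier results.

This paper gives the exact worst case of such reuse for normal returns. The answer is governed by the equation

$$\frac1{g(t)}=\frac1{1+\tilde c\int_{(t-1)_+}^{t}g(s)\,ds}-z ,\tag{1.1}$$

in which the time $t$ counts backtests in units of $p$. Replacing the integral by $g(t)$ gives the Marchenko–Pastur equation. We show that (1.1) determines all pairs $(L_w,\hat L_w)$ that can be reached with $\tau p$ backtests. In particular, the limiting values of $\hat V_w/V_w$ are confined to those $z$ for which (1.1) has no solution up to time $\tau$. These form an interval, and both endpoints are attained.

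Two other fields study related questions. In adaptive data analysis, $k$ queries to a holdout sample of size $m$ are known to produce a bias of order $\sqrt{k/m}$ (Dwork et al., 2015; Blum and Hardt, 2015). The upper bounds of Russo and Zou (2016) and Feldman, Frostig and Hardt (2019) count the information in the answers, which is infinite for exact variances.

In numerical linear algebra, lower bounds for adaptive matrix–vector products are due to Simchowitz, El Alaoui and Recht (2018), Braverman et al. (2020) and Chewi et al. (2023). For scalar measurements, Kacham and Woodruff (2023) bound the number of adaptive rounds. Closest to our setting, Dorn et al. (2026) condition a Wishart matrix on the values of adaptively chosen quadratic forms and obtain lower bounds on the order of the number of queries. Zhang et al. (2026) derive lower bounds for noiseless queries by controlling a posterior mean. We use both of these ideas. On the algorithmic side, Rossetti, Nazer and Reeves (2024) showed that cyclic partial updates can be more efficient than full matrix–vector products, and our optimal strategy has such a schedule. To our knowledge, the exact optimum over all adaptive scalar measurements of a Wishart matrix was not known.

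Section 2 treats the empirical variance and Section 3 the empirical relative loss. Section 4 evaluates the formulas, and Section 5 summarizes. All proofs are in the appendix (Section 6).

## 2 Empirical out-of-sample variance after $k$ backtests

Throughout, the $m$ out-of-sample returns are independent and $\mathcal N_p(\mu,\Sigma)$ distributed, and $S$ is their centred sample covariance matrix with divisor $m-1$. No condition is placed on $\mu$ or on the positive definite matrix $\Sigma$.

A **portfolio strategy** chooses portfolios $w_1,\dots,w_k$ in turn, observes $\hat V_{w_t}$ after each choice, and then reports a portfolio $\hat w$. Every choice is a Borel function of the earlier answers and of a random element independent of $S$. This element may contain the in-sample data. It may also contain the out-of-sample mean, so reports of Sharpe ratios are covered. The strategy may depend on $\mu$ and $\Sigma$. A **linear strategy** is more powerful: at each step it may ask for $\operatorname{tr}(A_tS)$ with any symmetric $A_t$.

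We write (1.1) in the form

$$\phi_z(t)=1+\tilde c\int_{(t-1)_+}^tg_z(s)\,ds,\qquad g_z(t)=\frac{\phi_z(t)}{1-z\phi_z(t)} .\tag{2.1}$$

**Lemma 2.1.** *Let $\tilde c\in(0,1)$ and $\tau>0$. There are numbers $z_\pm=z_\pm(\tilde c,\tau)$ with*

$$(1-\sqrt{\tilde c})^2\le z_-<1<z_+\le(1+\sqrt{\tilde c})^2$$

*such that (2.1) has a continuous solution on $[0,\tau]$ if and only if $z\in\mathbb R\setminus[z_-,z_+]$. Moreover:*

*(i) The solution is unique, $\phi_z>0$, $g_z$ has the sign of $1-z$, and $|g_z|$ is increasing and Lipschitz in $t$.*

*(ii) The function $\gamma(z)=1/g_z(\tau)$ is continuously differentiable and tends to $0$ at $z_\pm$. The function $L(z)=-\gamma'(z)-1$ is positive, and takes every positive value on each of $(-\infty,z_-)$ and $(z_+,\infty)$.*

The following theorem is the main result.

**Theorem 2.2.** *Let $p/m\to\tilde c\in(0,1)$ and $k/p\to\tau\in(0,\infty)$, and let $z\notin[z_-,z_+]$.*

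*(i) For every $\varepsilon>0$ there is $\theta>0$ such that, for all large $m$, all $\mu,\Sigma$ and every linear strategy, with probability at least $1-e^{-\theta m}$,*

$$\begin{aligned}\hat V_{\hat w}&\ge(z-\varepsilon)V_{\hat w}+\gamma(z)V_{GMV}&&\text{if }z<z_-,\\ \hat V_{\hat w}&\le(z+\varepsilon)V_{\hat w}+\gamma(z)V_{GMV}&&\text{if }z>z_+.\end{aligned}$$

*(ii) For every sequence of parameters $\mu,\Sigma$ there are portfolio strategies such that, in probability,*

$$L_{\hat w}\to L(z)\qquad\text{and}\qquad\frac{\hat V_{\hat w}-zV_{\hat w}}{V_{GMV}}\to\gamma(z).$$

The delay has a simple origin. Whenever the investor moves in a new direction, that direction has about $p$ unexplored sample covariances with the remaining ones. A backtest uncovers at most one dimension of them. The direction therefore remains a source of spurious improvement for $p$ backtests, which is one unit of time.

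By a union bound, part (i) holds simultaneously for $e^{o(m)}$ strategies. It thus covers all intermediate portfolios, and also an investor who is given $o(m)$ arbitrary additional bits about $S$.

**Corollary 2.3.** *Let $p/m\to\tilde c\in(0,1)$, $k/p\to\tau\in(0,\infty)$ and $\varepsilon>0$. For every sequence of linear strategies, with probability tending to one,*

*(i) $\;z_--\varepsilon\le\hat V_{\hat w}/V_{\hat w}\le z_++\varepsilon$;*

*(ii) $\;\hat V_{\hat w}/V_{GMV}\ge1/\phi_0(\tau)-\varepsilon$, where*

$$\phi_0(\tau)=\sum_{j=0}^{\lfloor\tau\rfloor}\frac{\big(-\tilde c(\tau-j)\big)^j}{j!}\,e^{\tilde c(\tau-j)} .\tag{2.2}$$

*Each of $z_-$, $z_+$ and $1/\phi_0(\tau)$ is the limit in probability of the corresponding ratio for suitable portfolio strategies.*

For $\Sigma=I$, the corollary gives the best Rayleigh quotients and the best constrained minimum that any algorithm can find from $\tau p$ scalar linear measurements of a Wishart matrix. The function $(1-\tilde c)\phi_0$ is Erlang's waiting time distribution function for the M/D/1 queue with load $\tilde c$.

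## 3 Empirical out-of-sample relative loss after $k$ backtests

Call a pair $(L,\lambda)$ **attainable** if, for some sequence of portfolio strategies, $L_{\hat w}\to L$ and $\hat V_{\hat w}/V_{GMV}-1\to\lambda$ in probability. For $p<m$, the variable $V_{GMV}\mathbf 1^\top S^{-1}\mathbf 1$ is distributed as $(m-1)/\chi^2_{m-p}$. So when $\tilde c<1$, the second condition is the same as $\hat L_{\hat w}\to\lambda$. Define

$$\lambda_-(L)=\sup_{z<z_-}\{z(1+L)+\gamma(z)\}-1,\qquad\lambda_+(L)=\inf_{z>z_+}\{z(1+L)+\gamma(z)\}-1 .$$

**Theorem 3.1.** *Let $p/m\to\tilde c\in(0,1)$, $k/p\to\tau\in(0,\infty)$ and $L\ge0$.*

*(i) If a sequence of linear strategies satisfies $L_{\hat w}\to L$ in probability, then for every $\varepsilon>0$,*

$$\mathbb P\big(\lambda_-(L)-\varepsilon\le\hat L_{\hat w}\le\lambda_+(L)+\varepsilon\big)\to1 .$$

*(ii) The pair $(L,\lambda)$ is attainable if and only if $\lambda_-(L)\le\lambda\le\lambda_+(L)$.*

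For $k\le p$ the delay is not yet active, and the answer is explicit. For $L>0$ and $\lambda>-1$ put

$$\mathcal I(L,\lambda)=u-1-\log u+\frac{(1-u)^2}{L},\qquad\text{where }u>0\text{ solves }u(u+L)=1+\lambda .$$

The next theorem allows any dimension, including $p>m$.

**Theorem 3.2.** *Let $k/m\to\kappa\in(0,1)$, let $p=p_m$ be arbitrary, and let $z_-<z_+$ be the roots of $z-1-\log z=\kappa$.*

*(i) For every sequence of portfolio strategies and every $\varepsilon>0$, we have $\hat V_{\hat w}/V_{\hat w}\in[z_--\varepsilon,z_++\varepsilon]$ with probability tending to one.*

*(ii) Suppose $p\ge k$. Then $z_-$ and $z_+$ are limits in probability of this ratio for suitable portfolio strategies. A pair with $L>0$ and $\lambda>-1$ is attainable if and only if $\mathcal I(L,\lambda)\le\kappa$.*

In this range, $m\,\mathcal I(L,\lambda)$ is asymptotically the number of backtests needed to make a true loss $L$ appear as $\lambda$.

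**Corollary 3.3.** *Let $p=p_m$ and $k=k_m$ be arbitrary. Then $\hat V_{\hat w}/V_{\hat w}\to1$ in probability for every sequence of portfolio strategies if and only if $\min(k,p)/m\to0$.*

## 4 Numerical illustration

The numbers in this section are values of the limiting formulas. Theorem 3.2 gives the following range for $\hat V_{\hat w}/V_{\hat w}$.

| $k/m$ | 0.01 | 0.05 | 0.10 | 0.50 |
|---|---|---|---|---|
| $z_-$ | 0.865 | 0.716 | 0.617 | 0.302 |
| $z_+$ | 1.148 | 1.350 | 1.516 | 2.358 |

Up to an arbitrarily small relative margin, the interval $[\hat V_{\hat w}/z_+,\hat V_{\hat w}/z_-]$ covers the true variance with probability tending to one. Computing it requires only $\hat V_{\hat w}$, $k$ and $m$.

Rankings are fragile. Suppose that $p$ is half the in-sample size and that the shrinkage target has loss $1$. By Bodnar, Parolya and Thorsén (2021), the sample GMV portfolio then has limiting loss $1$, and the better shrinkage portfolio has limiting loss $1/2$. Take $\tilde c=1/2$. Since $\mathcal I(1,1/2)\approx0.049$, a portfolio as poor as the sample GMV portfolio can appear to beat the shrinkage portfolio after $0.05\,m$ backtests. Since $\mathcal I(1,0)\approx0.245$, it can appear to beat the population GMV portfolio after $0.25\,m$ backtests.

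For $\tilde c=1/2$, the smallest reachable empirical loss is $-0.393$ after $p$ backtests and $-0.472$ after $2p$ backtests. Complete knowledge of $S$ would give $-0.5$.

## 5 Summary

For normal returns and $\tilde c<1$, the delay equation (1.1) describes exactly which combinations of true and empirical loss can result from reusing an out-of-sample period. The empirical variance stays reliable for $o(m)$ backtests in any dimension. Once $k$ and $p$ are both of order $m$, it can be wrong by a constant factor, and the normalization in the relative loss does not remove this error.

Three restrictions should be kept in mind.

- The optimal strategies use $\Sigma$. They show that the guarantees cannot be improved, but a particular investor may overfit less.
- The exact region remains open when both $p$ and $k$ are at least $m$.
- Normality cannot be replaced by moment conditions alone. If the returns have independent $\pm1$ components, then $S$ takes finitely many values, and one exact backtest of a generic portfolio reveals all of $S$.

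## 6 Appendix

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The space $\mathbb S$ of symmetric $p\times p$ matrices carries the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. Constants $C$, and those implied by $O(\cdot)$, depend only on $\tilde c,\tau,z$ unless stated otherwise. The exponent $\theta>0$ may also depend on other fixed parameters and may change from line to line.

### 6.1 The delay equation

**Proof of Lemma 2.1.** There is no solution for $z=1$. For $z\ne1$, put $g=0$ at negative times. Then (2.1) reads

$$\phi'(t)=\tilde c\,\big(g(t)-g(t-1)\big),\qquad\phi(0)=1 .$$

On successive unit intervals this is an ordinary differential equation. So the maximal solution is unique, the set $Z$ of those $z$ for which it exists on $[0,\tau]$ is open, and the solution is $C^1$ in $z\in Z$.

On the relevant branch, $g$ is a strictly increasing function of $\phi$. On $[0,1]$, and just after time $1$, the derivative $\phi'$ has the sign of $1-z$. At a first later zero of $\phi'$ we would have $g(t)=g(t-1)$, contradicting strict monotonicity before $t$. Thus $\phi\ge1$ for $z\le0$, and $\phi$ lies between $1$ and $1/z$ for $z>0$. This proves (i).

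Suppose $z\le(1-\sqrt{\tilde c})^2$ or $z\ge(1+\sqrt{\tilde c})^2$. The equation $\phi=1+\tilde c\phi/(1-z\phi)$ then has a root $\phi^*$ on the same branch as $1$, with $\phi^*-1$ of the sign of $1-z$. The solution cannot reach $\phi^*$, since at a first hitting time (2.1) would give $|\phi-1|<|\phi^*-1|$. Hence $z\in Z$. Taking the root nearest to $1$ also shows that $g_z=O(1/|z|)$ and $\phi_z\to1$ as $|z|\to\infty$.

Let a dot denote $\partial_z$. Then

$$\dot g=g^2\big(1+\dot\phi/\phi^2\big),\qquad\dot\phi(t)=\tilde c\int_{(t-1)_+}^t\dot g .$$

This linear Volterra equation has a positive kernel. Therefore $\dot g\ge g^2$ and

$$L(z)=\dot\phi(\tau)/\phi(\tau)^2>0.\tag{6.1}$$

In particular, $|g_z(\tau)|$ increases as $z$ moves towards $1$ within $Z$.

At a finite endpoint of a component of $Z$ we must have $|g_z(\tau)|\to\infty$. Otherwise the Arzelà–Ascoli theorem would produce a solution at that endpoint. Consequently $Z=(-\infty,z_-)\cup(z_+,\infty)$, and $\gamma\to0$ at $z_\pm$. For positive $z\in Z$,

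$$\tilde c\,(\tau\wedge1)/|1-z|\le|\phi(\tau)-1|\le|1-z|/z,$$

so $z_\pm\ne1$.

By (6.1), $L(z)\to0$ as $|z|\to\infty$. Next, $(\log|g|)'\le\tilde cg^2/\phi^2$, so $\int_0^\tau g^2\to\infty$ as $z\to z_\pm$. Since $|g|$ is increasing, it follows that $\dot\phi(\tau)\ge\tilde c\int_{(\tau-1)_+}^\tau g^2\to\infty$. Thus $L(z)\to\infty$ at $z_\pm$, and (ii) follows by continuity. ∎

We shall use a time-reversed discretization. Let $R$ and $J$ be positive integers with $|J-\tau R|\le2$. In Sections 6.3 and 6.4, $z$ is fixed, and $g_j$ and $\phi_j$ denote the values of $g_z$ and $\phi_z$ at time $(\tau-j/R)_+$. Then $|g_j|$ is nonincreasing in $j$, and, uniformly in $0\le i\le J$,

$$\frac1{g_0}=\gamma(z),\qquad\frac1{g_i}=\frac1{\phi_i}-z,\qquad\frac{\tilde c}R\sum_{j=i+1}^{(i+R)\wedge J}g_j=\phi_i-1+O(1/R).\tag{6.2}$$

### 6.2 The conditional law of the sample covariance matrix

Put $N=m-1$ and

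$$W=\Sigma^{-1/2}S\Sigma^{-1/2},\qquad x=\Sigma^{1/2}w/\sqrt{V_{GMV}},\qquad e=\sqrt{V_{GMV}}\,\Sigma^{-1/2}\mathbf 1 .$$

Then $W=XX^\top$, where the $p\times N$ matrix $X$ has independent $\mathcal N(0,1/N)$ entries. Moreover,

$$|e|=1,\qquad e^\top x=1,\qquad|x|^2=1+L_w,\qquad x^\top Wx=\hat V_w/V_{GMV}.$$

Call a law on a $d$-dimensional Euclidean affine space **regular** if it has a smooth density $e^{-U}$ with $(N/K)I\preceq\nabla^2U\preceq NKI$. Here $K$ is a constant that will depend only on $\tilde c$. We use the following standard facts (Prékopa, 1973; Brascamp and Lieb, 1976; Ledoux, 2001).

- Marginals of log-concave functions are log-concave.
- Orthogonal marginals of a regular law are regular, and so are its normalized restrictions to affine subspaces.
- A regular law satisfies the Poincaré inequality $\operatorname{Var}f\le(K/N)\,\mathbb E|\nabla f|^2$.
- Under a regular law, $\mathbb P(|f-\mathbb Ef|>s)\le2e^{-Ns^2/(2K)}$ for 1-Lipschitz $f$, and the mean squared distance to the mode is at most $Kd/N$.

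We also use that the singular values of $X$ lie in $[1-\sqrt{p/N}-s,\,1+\sqrt{p/N}+s]$ with probability at least $1-2e^{-Ns^2/2}$ (Davidson and Szarek, 2001).

The density of $W$ is proportional to $\exp(-N\operatorname{tr}v_0(W))$ on positive definite matrices, where

$$v_0(s)=\tfrac12(s-\beta_N\log s),\qquad\beta_N=(N-p-1)/N\to1-\tilde c>0 .$$

Fix $0<a<(1-\sqrt{\tilde c})^2$ and $b>(1+\sqrt{\tilde c})^2$. Choose a smooth function $v$ on $\mathbb R$ that equals $v_0$ on $[a,b]$ and satisfies $1/K\le v''\le K$. Let $\pi$ be the law on $\mathbb S$ with density proportional to $e^{-U}$, where $U(W)=N\operatorname{tr}v(W)$. We have $\nabla U=Nv'(W)$, and the eigenvalues of $\nabla^2U$ are $N$ times divided differences of $v'$. Hence $\pi$ is regular. Finally, put

$$\varrho(s)=2sv'(s)-s+\beta_N .$$

This function vanishes on $[a,b]$ and grows at most quadratically.

**Lemma 6.1.** *For large $N$, each of the following is at most $e^{-\theta N}$: the total variation distance between $\pi$ and the Wishart law, $\pi(\operatorname{spec}W\not\subset[a,b])$, $\|\mathbb E_\pi W-I\|_F$, and $\mathbb E_\pi\|\varrho(W)\|_F^2$.*

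**Proof.** The function $F(s)=\pi(\operatorname{spec}W\subset[a-s,b+s])$ is log-concave, because the constraint is convex in $(W,s)$. The two densities are proportional on $\{\operatorname{spec}W\subset[a,b]\}$. So for a small fixed $s_0>0$, the singular value bound gives $F(-s_0)/F(0)\ge1-e^{-\theta N}$. By log-concavity,

$$F(0)\ge F(N)\,(1-e^{-\theta N})^{N/s_0}.$$

The mode of $\pi$ is a bounded multiple of $I$, so concentration gives $F(N)\ge1-e^{-N}$. This proves the first two claims. The other two follow from the Cauchy–Schwarz inequality, since moments of $\|W\|_F$ of fixed order grow polynomially under both laws. ∎

It therefore suffices to prove Theorem 2.2(i) for $W\sim\pi$. We may condition on the auxiliary randomness. After Gram–Schmidt orthogonalization, with redundant queries replaced by new ones, the answers are $\zeta_t=\langle A_t,W\rangle$. Here the $A_t$ are orthonormal, and $A_t$ is a function of $\zeta_1,\dots,\zeta_{t-1}$.

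Complete $A_1,\dots,A_r$ measurably to an orthonormal basis. By Fubini's theorem, applied one coordinate at a time, the map from $W$ to its coordinates preserves Lebesgue measure. This has two consequences.

- Given $\zeta=(\zeta_1,\dots,\zeta_r)$, the law of $W$ is the restriction of its original law to the realized affine subspace. It is therefore regular.
- The density of $\zeta$ is $f_{A(\zeta)}(\zeta)$, where $f_A$ is the density of the answers to a fixed family $A=(A_1,\dots,A_r)$.

**Lemma 6.2.** *Let $W$ have a regular law, and let $\zeta$ consist of $r$ adaptive orthonormal measurements. Let $\Phi$ be a smooth 1-Lipschitz map into a Euclidean space. With probability at least $1-e^{-r}$,*

$$\big|\mathbb E[\Phi(W)\mid\zeta]-\mathbb E\Phi(W)\big|\le C\sqrt{r/N}.$$

**Proof.** Translate so that $\mathbb EW=0$. For fixed $A$, the density $f_A$ is regular and centred. Its mode $\zeta^*$ thus satisfies $|\zeta^*|^2\le Kr/N$, and the two Hessian bounds give

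$$f_A(\zeta)\le\Big(\frac{NK}{2\pi}\Big)^{r/2}\exp\Big(-\frac{N|\zeta-\zeta^*|^2}{2K}\Big)\le\Big(\frac{NK}{2\pi}\Big)^{r/2}\exp\Big(\frac r2-\frac{N|\zeta|^2}{4K}\Big).$$

The last bound does not depend on $A$, so it holds for the adaptive density. Hence $\mathbb E\exp(N|\zeta|^2/(8K))\le C^r$, and $|\zeta|^2\le Cr/N$ with probability at least $1-e^{-r}$.

For fixed $A$, let $\Psi_A(\zeta)$ be the conditional mean of $\Phi(W)$. Its derivative along a unit direction $B\in\operatorname{span}(A_t)$ is

$$\mathbb E[D\Phi(W)B\mid\zeta]-\operatorname{Cov}\big(\Phi(W),\langle B,\nabla U\rangle\mid\zeta\big).$$

By the conditional Poincaré inequality, this has norm at most $1+K^2$. Since $\int\Psi_Af_A=\mathbb E\Phi(W)$, we obtain

$$|\Psi_A(\zeta)-\mathbb E\Phi(W)|\le(1+K^2)\big(|\zeta|+\sqrt{Kr/N}\big)$$

for all $A$ and $\zeta$. Apply this with $A=A(\zeta)$. ∎

The next lemma takes the place of the Gaussian conditioning formula, which is not available for Wishart matrices. It is a version of the Stein–Haff identity (Haff, 1979) on an affine subspace.

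**Lemma 6.3.** *Let $W$ follow $\pi$ conditioned on the values of $\langle A_t,W\rangle$, $t\le r$, for orthonormal $A_t$. Suppose that $\mathbb E\|\varrho(W)\|_F^2\le N^{-2}$. Let $P$ be the orthogonal projection onto $\operatorname{span}(A_t)$, and let $\mathcal C$ be $N/2$ times the covariance operator of $W$. Put*

$$\bar W=\mathbb EW,\qquad\Lambda=P\,\mathbb Ev'(W),\qquad Q=\frac1N\sum_{t\le r}A_t^2+\Lambda^2+(\bar W-I)^2 .$$

*Then $\|\mathcal C\|\le K$ and $\mathcal CP=0$. For every $p\times p$ matrix $H$, with $T=H\bar W+\bar WH^\top$,*

$$\|\mathcal C(H+H^\top)-T\|_F\le C\big(\|PT\|_F+\|Q^{1/2}H\|_F+N^{-1/2}\|H\|_F\big).$$

**Proof.** The first two claims hold by the Poincaré inequality and because $PW$ is constant.

Let $Y=HW+WH^\top$. The vector field $(I-P)Y$ is tangent to the affine subspace and has constant divergence. Also,

$$\langle Y,\nabla U\rangle=N\operatorname{tr}\big(H(W-\beta_NI+\varrho(W))\big).$$

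Take $B\in\mathbb S$ with $\|B\|_F=1$. Put $\psi=\langle B,W-\bar W\rangle$ and $\Gamma=\langle PY,\nabla U\rangle$. Integration by parts on the subspace gives

$$\langle B,(I-P)T\rangle=\langle B,\mathcal C(H+H^\top)\rangle+N\operatorname{Cov}\big(\psi,\operatorname{tr}(H\varrho(W))\big)-\operatorname{Cov}(\psi,\Gamma).\tag{6.3}$$

Since $\operatorname{Var}\psi\le K/N$, the middle term is $O(N^{-1/2}\|H\|_F)$.

For the last term, put $G=P\nabla U$. Then $\nabla\Gamma=\nabla^2U\,PY+GH+H^\top G$. The Poincaré inequality, applied to each $\langle A_t,Y\rangle$, gives

$$\mathbb E\|PY\|_F^2\le\|PT\|_F^2+\frac{4K}N\sum_t\|A_tH\|_F^2 .$$

It also bounds the covariance matrix of $(\langle A_t,\nabla U\rangle)_t$ by $K^3NI$. Therefore

$$\mathbb E\|GH\|_F^2\le N^2\|\Lambda H\|_F^2+K^3N\sum_t\|A_tH\|_F^2 .$$

One more application yields

$$\operatorname{Var}\Gamma\le CN\big(\|PT\|_F^2+\|Q^{1/2}H\|_F^2\big).$$

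Insert this in (6.3), use the Cauchy–Schwarz inequality, and take the supremum over $B$. ∎

### 6.3 Proof of Theorem 2.2(i)

Fix a large integer $R$, and then a small $\delta\in(0,1/R)$. The constants $C$ depend on neither. Constants $C_R$ may depend on $R$ but not on $\delta$. All estimates are for $N$ large in terms of $R$ and $\delta$.

**Step 1. Subspaces of bounded dimension.** Let $\ell=\lceil p/R\rceil$ and $J=\lceil\tau R\rceil+1$. Add queries so that there are $J$ blocks of $\ell$ queries. Let $\mathcal A_j$ be the span of the first $j\ell$ query matrices, and let $\mathbb E_j$ be the expectation given their answers. Denote the corresponding objects of Lemma 6.3 by $P_j,\bar W_j,Q_j,\mathcal C_j$.

Put $\mathcal E_0=\operatorname{span}(e)$. Obtain $\mathcal E_j$ from $\mathcal E_{j-1}$ by adding the eigenvectors of $Q_j$ with eigenvalue above $\delta^2$. For $j=J$, also add the reported vector $x$. Write $E_j$ for the orthogonal projection onto $\mathcal E_j$, and put

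$$F_j=I-E_j,\qquad D_j=E_j-E_{j-1},\qquad E_{-1}=0 .$$

The space $\mathcal E_j$ is determined by the first $j$ blocks, and

$$\|Q_j^{1/2}F_j\|\le\delta .\tag{6.4}$$

For $j=0$ this follows from Lemma 6.1.

With probability at least $1-e^{-\theta N}$, the following hold for all $j\le J$.

- **(a)** $\operatorname{spec}W\subset[a,b]$ and $\mathbb E_j\|\varrho(W)\|_F^2\le N^{-2}$.
- **(b)** $\operatorname{tr}Q_j\le C$, and $\|\bar W_j-\bar W_{j-1}\|_F\le CR^{-1/2}$ for $j\ge1$.
- **(c)** $\|E_j(W-\bar W_j)E_j\|_F\le\delta$.
- **(d)** $\big||(W-\bar W_j)y|^2-\mathbb E_j|(W-\bar W_j)y|^2\big|\le\delta|y|^2$ for all $y\in\mathcal E_j$.

Indeed, (a) follows from Lemma 6.1 and Markov's inequality. For the first part of (b), apply Lemma 6.2 to the maps $W$ and $v'(W)/K$, using $\mathbb E_\pi v'(W)=0$. For the second part, apply it to one block, conditionally on the preceding blocks.

The bounds $\operatorname{tr}Q_i\le C$ for $i\le j$ imply $\dim\mathcal E_j\le d:=2+CJ/\delta^2$, which does not depend on $N$. By polarization, (c) and (d) then reduce to conditional concentration of boundedly many 1-Lipschitz functions. These have the form $y^\top Wy$ or $|(W-\bar W_j)y|$ with $|y|=1$, and $\mathbb E_j|(W-\bar W_j)y|^2\le K$.

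The rest of the proof is deterministic on this event. Lemma 6.3 holds for all $H$ at once, so it may be applied to matrices that depend on $W$.

**Step 2. Conditional variances as distances in one Hilbert space.** Put $M_j=E_jWE_j+F_j$ and $M=M_J$. By (a)–(c) and (6.4),

$$\operatorname{spec}M_j\subset[a,b],\qquad\|M_j-I\|_F\le C,\qquad\|\bar W_j-M_j\|\le3\delta .$$

Equip $\mathbb S$ with the Hilbert norm $\|B\|_M^2=\operatorname{tr}(MBMB)$, and let $\Pi_j$ be the orthogonal projection onto $\mathcal A_j$ for this norm. Define $\|\cdot\|_{M_j}$ in the same way. All these norms lie between $a\|\cdot\|_F$ and $b\|\cdot\|_F$.

For $y\in\mathcal E_J$ define

$$\iota_y:\mathcal E_J^\perp\to\mathbb S,\qquad\iota_yh=(hy^\top+yh^\top)/\sqrt2 .$$

Then

$$\|\iota_yh\|_M^2=(y^\top Wy)\,|h|^2 .\tag{6.5}$$

Write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm of maps into $(\mathbb S,\|\cdot\|_M)$. We claim that

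$$|F_jWy|^2=\frac1N\|(I-\Pi_j)\iota_y\|_{HS}^2+O(\delta)|y|^2\qquad\text{for }y\in\mathcal E_j .\tag{6.6}$$

Let $|y|=1$, and let $h$ run over an orthonormal basis of $\mathcal E_J^\perp$. By (c) and (6.4), the vectors $F_jWy$ and $(W-\bar W_j)y$ differ by $O(\delta)$. Hence (d) gives

$$|F_jWy|^2=\frac1N\sum_h\langle\iota_yh,\mathcal C_j\iota_yh\rangle+O(\delta),\tag{6.7}$$

since the omitted basis vectors of $\mathcal E_J$ contribute at most $Kd/N$.

Let $B_h$ be the residual of $\iota_yh$ after projection onto $\mathcal A_j$ in the norm $\|\cdot\|_{M_j}$. Thus $P_j(M_jB_hM_j)=0$. Put $B_h^0=E_jB_hE_j$ and $H=F_jB_h(E_j+F_j/2)$. Then

$$H+H^\top=B_h-B_h^0,\qquad HM_j+M_jH^\top=M_j(B_h-B_h^0)M_j,\qquad\|Q_j^{1/2}H\|_F\le C\delta .$$

Lemma 6.3 now gives $\|\mathcal C_jB_h-M_jB_hM_j\|_F\le C(\delta+\|B_h^0\|_F)$. As $\mathcal C_j$ vanishes on $\mathcal A_j$,

$$\langle\iota_yh,\mathcal C_j\iota_yh\rangle=\|B_h\|_{M_j}^2+O(\delta+\|B_h^0\|_F).\tag{6.8}$$

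The linear map $h\mapsto B_h^0$ has bounded norm and rank at most $d^2$. So $N^{-1}\sum_h\|B_h^0\|_F\le Cd/\sqrt N\le\delta$.

It remains to replace the $M_j$-distance from $\iota_yh$ to $\mathcal A_j$ by the $M$-distance. Let $\Delta=M-M_j$. Then $E_j\Delta E_j=0$ and $\|\Delta\|_F\le C$. For $B\in\mathbb S$,

$$\big|\|B\|_M^2-\|B\|_{M_j}^2\big|=\big|\operatorname{tr}\big(\Delta B(M+M_j)B\big)\big|\le C\|B\|_F\|\Delta F_jB\|_F .\tag{6.9}$$

For either norm, the residual has the form $\iota_yh-\mathcal Lh$, where $\mathcal L$ is a linear map into $\mathcal A_j$ of norm at most $C$. Since $F_jy=0$, we have $\sum_h\|\Delta F_j\iota_yh\|_F^2\le C$. By (6.4),

$$\sum_h\|\Delta F_j\mathcal Lh\|_F^2\le C\sum_{t\le j\ell}\|\Delta F_jA_t\|_F^2\le CN\delta^2 .$$

Apply (6.9) to both residuals and sum over $h$. By the Cauchy–Schwarz inequality, the two sums of squared distances differ by $O(N\delta)$. Together with (6.7) and (6.8), this proves (6.6).

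Subtracting (6.6) at two consecutive indices gives

$$|D_jWy|^2=\frac1N\|(\Pi_j-\Pi_{j-1})\iota_y\|_{HS}^2+O(\delta)|y|^2\qquad\text{for }y\in\mathcal E_{j-1}.\tag{6.10}$$

**Step 3. Triangular coordinates.** For $j\ge1$, write

$$W-I=(W-\bar W_j)+(\bar W_j-\bar W_{j-1})+(\bar W_{j-1}-I).$$

Then (b), (c) and (6.4) give

$$\|E_j(W-I)D_j\|\le CR^{-1/2}.\tag{6.11}$$

This also holds for $j=0$.

For $u_j$ in the range of $D_j$, let $\eta_j$ be $u_j$ minus its $W$-orthogonal projection onto $\mathcal E_{j-1}$. By (6.11), $|\eta_j-u_j|\le CR^{-1/2}|u_j|$, and hence

$$|D_jW\eta_j-u_j|\le CR^{-1/2}|u_j|,\qquad\eta_j^\top W\eta_j=\big(1+O(R^{-1/2})\big)|u_j|^2 .\tag{6.12}$$

The $\eta_j$ are $W$-orthogonal, and $(u_j)_j\mapsto y=\sum_j\eta_j$ is a linear bijection onto $\mathcal E_J$. Put

$$y_j=\sum_{i\le j}\eta_i,\qquad\sigma_j=y_j^\top Wy_j,\qquad\xi_j=D_jWy-u_j .$$

Since $E_jW(y-y_j)=0$, (6.12) implies, with $y_{-1}=0$,

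$$|\xi_j-D_jWy_{j-1}|\le CR^{-1/2}|u_j| .\tag{6.13}$$

**Step 4. A rank inequality produces the delay.** We show that, with $\omega=CR^{-1/2}+C_R\sqrt\delta$,

$$\sum_{j=1}^J|g_j|\,|\xi_j|^2\le\sum_{j=0}^J\big(|\phi_j-1|+\omega\big)|u_j|^2 .\tag{6.14}$$

Normalize $\sum_j|u_j|^2=1$, so that $|y_j|\le C$.

First, early queries barely see later directions. Let $\eta=y-y_j$. Then $M\eta\perp\mathcal E_j$ and $\operatorname{tr}(MA_tM\,\iota_\eta h)=\sqrt2\,h^\top A_tM\eta$. By (6.4),

$$\|\Pi_j\iota_{y-y_j}\|_{HS}^2\le C\sum_{t\le j\ell}|A_tM\eta|^2\le CN\delta^2 .\tag{6.15}$$

Define

$$\alpha_j=N^{-1}\|(\Pi_j-\Pi_{j-1})\iota_y\|_{HS}^2 .$$

By (6.5), $\sum_j\alpha_j\le C$. Decompose $y=y_{j-1}+\eta_j+(y-y_j)$, and recall that $\Pi_j-\Pi_{j-1}$ has rank $\ell$. Then (6.5), (6.10), (6.13) and (6.15) give

$$|\xi_j|\le\sqrt{\alpha_j}+CR^{-1/2}|u_j|+C\sqrt\delta .$$

Consequently,

$$\sum_{j\ge1}|g_j||\xi_j|^2\le\sum_{j\ge1}|g_j|\alpha_j+CR^{-1/2}+C_R\sqrt\delta .\tag{6.16}$$

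For $1\le i\le j$, write

$$\Pi_j\iota_y=\Pi_i\iota_{y_i}+(\Pi_j-\Pi_i)\iota_y+\Pi_i\iota_{y-y_i}.$$

The first term has operator norm at most $\sqrt{\sigma_i}$, and the second has rank at most $(j-i)\ell$. By Weyl's inequality, the singular values in decreasing order satisfy

$$s_{(j-i)\ell+r}(\Pi_j\iota_y)\le\sqrt{\sigma_i}+s_r(\Pi_i\iota_{y-y_i}),\qquad1\le r\le\ell .$$

The domain of $\iota_y$ has dimension at most $p\le R\ell$, so $\Pi_j\iota_y$ has rank at most $(j\wedge R)\ell$. Square the last inequality, and sum over $r$ and over $(j-R+1)\vee1\le i\le j$. With (6.15) we obtain

$$\sum_{i=1}^j\alpha_i=\frac1N\|\Pi_j\iota_y\|_{HS}^2\le\frac\ell N\sum_{i=(j-R+1)\vee1}^j\sigma_i+C_R\delta .$$

When $j-1$ is replaced by $j$, the sum of the $\sigma_i$ on the right increases by at most $\sum_{i=(j-R)_+}^j\eta_i^\top W\eta_i$. Since $|g_j|$ is nonincreasing, summation by parts gives

$$\sum_{j\ge1}|g_j|\alpha_j\le\sum_{i=0}^J\eta_i^\top W\eta_i\;\frac\ell N\sum_{j=i\vee1}^{(i+R)\wedge J}|g_j|+C_R\delta .$$

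We have $\ell/N\to\tilde c/R$, and all $g_j$ have the same sign. So (6.2), (6.12) and (6.16) prove (6.14).

**Step 5. Conclusion.** Let $x_j=D_jx$, so that $x_0=e$. For every $y\in\mathcal E_J$ with $\sum_j|u_j|^2\le C|x|^2$, (6.12) and (6.13) give

$$2x^\top Wy-y^\top Wy=\sum_{j\ge0}\big(2x_j^\top u_j-|u_j|^2\big)+2\sum_{j\ge1}x_j^\top\xi_j+O(\omega)|x|^2 .\tag{6.17}$$

We bound the second sum by means of $2|x_j^\top\xi_j|\le|x_j|^2/|g_j|+|g_j||\xi_j|^2$ and (6.14).

Suppose $z<z_-$, so that $g_j>0$ and $\phi_j\ge1$. Choose $u_j=x_j/\phi_j$. The left side of (6.17) is at most $x^\top Wx$, and therefore

$$x^\top Wx\ge\sum_{j\ge0}\frac{|x_j|^2}{\phi_j}-\sum_{j\ge1}\frac{|x_j|^2}{g_j}-C\omega|x|^2=z|x|^2+\gamma(z)-C\omega|x|^2 .$$

The equality follows from (6.2) and $|x_0|=1$.

Suppose $z>z_+$, so that $g_j<0$ and $0<\phi_j\le1$. Choose $y=x$. The left side of (6.17) then equals $x^\top Wx$. Since $2x_j^\top u_j-\phi_j|u_j|^2\le|x_j|^2/\phi_j$,

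$$x^\top Wx\le\sum_{j\ge0}\frac{|x_j|^2}{\phi_j}-\sum_{j\ge1}\frac{|x_j|^2}{g_j}+C\omega|x|^2=z|x|^2+\gamma(z)+C\omega|x|^2 .$$

Choose $R$, and then $\delta$, so that $C\omega\le\varepsilon$. Multiplying by $V_{GMV}$ completes the proof. ∎

### 6.4 Proof of Theorem 2.2(ii)

We return to $W=XX^\top$. The construction is a cyclic block version of the bidiagonalization of a Gaussian matrix (Silverstein, 1985). It is analysed by Gaussian conditioning, as in Bolthausen (2014).

**The strategy.** Fix a large $R$, and put

$$\ell=\lfloor(p-1)/R\rfloor,\qquad J=\lceil\tau R\rceil-1,\qquad\nu=\tilde c/R .$$

Let $O_1,\dots,O_R$ be the projections onto mutually orthogonal $\ell$-dimensional subspaces of $e^\perp$, and set $O_{j+R}=O_j$. For $1\le j\le J$, fix a deterministic unit vector $\beta_j=(\beta_{ji})$ indexed by $(j-R)_+\le i<j$.

Start with $u_0=e$. Step $j$ consists of three operations.

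1. Orthonormalize $u_0,\dots,u_{j-1}$ by Gram–Schmidt in the inner product $W$, obtaining $\eta_0,\dots,\eta_{j-1}$.
2. Put $y_j=\sum_i\beta_{ji}\eta_i$ and measure $O_jWy_j$.
3. Let $u_j$ be the normalized Euclidean component of $O_jWy_j$ orthogonal to $u_0,\dots,u_{j-1}$. It lies in the range of $O_j$.

Report $x=\sum_{j=0}^Jf_ju_j$, where the $f_j$ are deterministic and $f_0=1$. Then $e^\top x=1$ and $|x|^2=q:=\sum_jf_j^2$.

**Its cost.** If $e^\top y\ne0$, one backtest gives $y^\top Wy$ after rescaling. Otherwise we first add an arbitrarily small multiple of $e$ to $y$. The difference quotient

$$\frac{(y+th)^\top W(y+th)-y^\top Wy}{2t}$$

tends to $h^\top Wy$ as $t\to0$. So $\ell+1$ backtests determine $O_jWy_j$ to any accuracy. The Gram matrices cost $O(J^2)$ backtests by polarization. The total $J\ell+O(J^2)$ is at most $k$ for large $m$.

For fixed $m$, the output converges almost surely to that of the exact procedure as the perturbations vanish. We choose them so small that the difference is $o_P(1)$, and analyse the exact procedure.

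**Its limit.** The vectors $\rho_i=X^\top\eta_i$ are orthonormal. Put $r_0=0$ and $r_j=X^\top y_j=\sum_i\beta_{ji}\rho_i$. We claim that

$$X^\top u_j=\rho_j+\sqrt\nu\,r_j+o_P(1).\tag{6.18}$$

This is clear for $j=0$. Reveal $X^\top u_0,\ O_1Xr_1,\ X^\top u_1,\ O_2Xr_2,\dots$ in this order. Each is a linear function of $X$ whose coefficients are determined by the earlier ones. The component of $X$ orthogonal to all revealed functionals therefore remains Gaussian with its original variance.

Before step $j$, the block $O_jX$ has been seen only through $O_jXr_i$ and $X^\top u_i$ for the positive indices $i=j-R,j-2R,\dots$. These $r_i$ together with $r_j$ are orthonormal, because their index windows are disjoint. This gives the three components of $X^\top u_j$.

- The component of $O_jXr_j$ orthogonal to the earlier $u_i$ is centred Gaussian, with variance $1/N$ in at least $\ell-J$ dimensions. Its norm is $u_j^\top Xr_j$, and it tends to $\sqrt\nu$.
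- For $i=j-R,j-2R,\dots$ we have $u_j^\top Xr_i=0$, since $O_jXr_i\in\operatorname{span}(u_0,\dots,u_i)$.
- The component of $X^\top u_j$ orthogonal to $r_j,r_{j-R},\dots$ is conditionally centred Gaussian, with variance $1/N$ in at least $N-J$ dimensions. Its norm tends to $1$, and its projection onto $\operatorname{span}(\rho_0,\dots,\rho_{j-1})$ tends to $0$.

This proves (6.18). Consequently, in probability,

$$x^\top Wx\to s(f,\beta):=\sum_{i=0}^J\Big(f_i+\sqrt\nu\sum_{j=i+1}^{(i+R)\wedge J}f_j\beta_{ji}\Big)^2 .\tag{6.19}$$

**The coefficients.** Put $\tilde\phi_i=1+\nu\sum_{j=i+1}^{(i+R)\wedge J}g_j$. By (6.2), $\tilde\phi_i=\phi_i+O(1/R)>0$. Starting from $f_0=1$, define recursively

$$\alpha_i=\frac{f_i}{\tilde\phi_i},\qquad n_j=\Big(\sum_{i=(j-R)_+}^{j-1}\alpha_i^2\Big)^{1/2},\qquad\beta_{ji}=\frac{\alpha_i}{n_j},\qquad f_j=-\sqrt\nu\,g_jn_j .$$

The $i$th bracket in (6.19) equals $f_i-(\tilde\phi_i-1)\alpha_i=\alpha_i$. Moreover,

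$$\sum_i(\tilde\phi_i-1)\alpha_i^2=\nu\sum_{j\ge1}g_jn_j^2=\sum_{j\ge1}f_j^2/g_j .$$

Write $s_R$ and $q_R$ for the resulting values of $s$ and $q$. Then (6.2) gives

$$s_R=\sum_{i\ge0}\frac{f_i^2}{\tilde\phi_i}-\sum_{j\ge1}\frac{f_j^2}{g_j}=zq_R+\gamma(z)+O(q_R/R).\tag{6.20}$$

Apply part (i) to this strategy at $z+h$ and $z-h$, for small $h>0$, and subtract (6.20). It follows that $q_R$ is bounded, and that its limit points as $R\to\infty$ lie between

$$\frac{\gamma(z-h)-\gamma(z)}h\qquad\text{and}\qquad\frac{\gamma(z)-\gamma(z+h)}h .$$

Letting $h\to0$ gives $q_R\to1+L(z)$, and then $s_R-zq_R\to\gamma(z)$. Finally, let $R$ grow sufficiently slowly with $m$. ∎

### 6.5 Proofs of the remaining results

**Proof of Corollary 2.3.** We have $\gamma>0$ below $z_-$ and $\gamma<0$ above $z_+$. So (i) follows from Theorem 2.2(i). The strategies of Theorem 2.2(ii) have limiting ratio $z+\gamma(z)/(1+L(z))$, which tends to $z_\pm$ as $z\to z_\pm$. A diagonal argument shows that both endpoints are attained.

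For (ii) and its sharpness, take $z=0$ in Theorem 2.2, and note that $V_{\hat w}\le\hat V_{\hat w}/a$ with probability tending to one. At $z=0$ we have $g=\phi$, and (2.1) becomes $\phi'(t)=\tilde c\phi(t)-\tilde c\phi(t-1)1_{\{t>1\}}$ with $\phi(0)=1$. Termwise differentiation verifies (2.2). ∎

**Proof of Theorem 3.1.** Part (i), and necessity in (ii), follow by applying Theorem 2.2(i) at points $z$ that nearly attain the supremum and the infimum.

We have $z+\gamma(z)=1/\phi_z(\tau)$, which tends to $1$ from below as $z\to-\infty$ and from above as $z\to\infty$. Hence $\lambda_\pm(0)=0$, and $x=e$ attains the pair $(0,0)$.

Let $L>0$. On each half-line choose $z$ with $L(z)=L$. Theorem 2.2(ii) attains $\lambda=z(1+L)+\gamma(z)-1$. By part (i), the two values so obtained must equal $\lambda_-(L)$ and $\lambda_+(L)$.

Take the two constructions of Section 6.4 with the same $R$, and rescale $f_1,\dots,f_J$ in each so that $\sum_{j\ge1}f_j^2=L$. As a quadratic form in $f$, the function $s(f,\beta)$ lies between $0$ and $b|f|^2$. The rescaling therefore changes $s$ by $o(1)$ as $R\to\infty$. Both parameter choices belong to the set

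$$\Big\{(f,\beta):\ f_0=1,\ \ \sum_{j\ge1}f_j^2=L,\ \ \beta_{10}=1,\ \ |\beta_j|=1\text{ for }j\ge2\Big\},$$

which is connected when $R,J\ge2$. By continuity of $s$, every $\lambda$ strictly between $\lambda_-(L)$ and $\lambda_+(L)$ is attained for large $R$. ∎

**Proof of Theorem 3.2.** For the bounds, we reduce to dimension $k+2$. If $p<k+2$, regard $W$ as a corner of a larger Wishart matrix.

If $p>k+2$, orthonormalize $e$, the $k$ tested vectors and the reported vector, adding a new direction whenever one of them is redundant. This gives orthonormal vectors $h_0=e,h_1,\dots,h_{k+1}$. Given the auxiliary randomness, each $h_t$ is a function of the first $t-1$ answers, and hence of $X^\top h_0,\dots,X^\top h_{t-1}$. So the vectors $X^\top h_t$ are independent and $\mathcal N(0,I/N)$ distributed. Taking coordinates in this basis gives a strategy in dimension $k+2$ with the same joint law of $|x|^2$ and $x^\top Wx$.

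For attainability when $p\ge k$, work in a fixed $k$-dimensional subspace containing $e$. In both cases, Corollary 2.3 and Theorem 3.1 apply with $\tilde c=\kappa$ and $\tau=1$.

On $[0,1]$, equation (2.1) integrates to

$$\log\phi-z(\phi-1)=\kappa t .\tag{6.21}$$

For $z>0$, the pole $\phi=1/z$ is reached at $\kappa t=z-1-\log z$. This identifies $z_\pm$.

Put $u=1/\phi_z(1)$, so that $\gamma(z)=u-z$. Differentiating (6.21) in $z$ and using (6.1) gives $L(z)=u(1-u)/(u-z)$. At a point with $L(z)=L$ we therefore have $z=u-u(1-u)/L$. The corresponding boundary value $\lambda$ satisfies

$$1+\lambda=u+zL=u(u+L),$$

and (6.21) becomes

$$\kappa=u-1-\log u+(1-u)^2/L .$$

The right side is strictly convex in $u$ and vanishes at $u=1$. We have $u<1$ on the lower boundary and $u>1$ on the upper boundary. Since $u(u+L)$ is increasing, $[\lambda_-(L),\lambda_+(L)]=\{\lambda:\mathcal I(L,\lambda)\le\kappa\}$. ∎

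**Proof of Corollary 3.3.** Suppose $\min(k,p)/m\to0$. By passing to subsequences, we may assume that $p/m\to0$ or $k/m\to0$. In the first case, $\|W-I\|\to0$ in probability. In the second, add unused backtests and apply Theorem 3.2(i) with arbitrarily small $\kappa$.

Conversely, suppose that $\min(k,p)\ge\kappa m$ along a subsequence, for some $\kappa\in(0,1)$. Theorem 3.2(ii), with $\lfloor\kappa m\rfloor$ backtests, gives strategies whose ratio tends to $z_-<1$ along that subsequence. ∎
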